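# Sharp rates for copula based additive sample selection models with possibly singular information

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sample selection models correct a regression whose response is recorded only for a self-selected part of the sample. For a copula based model with additive predictors, Wojtyś and Marra (2015) stated that penalized splines of degree $p$ have mean squared error $O(n^{-(2p+2)/(2p+3)})$. We prove an expansion and a uniform risk bound that allow unbounded copula derivatives and small or zero information about the association parameter. The model is assumed to be smooth and correctly specified, with bounded parameters and an association parameter identified at a finite order $k$. For $k\le p+1$ the bound is $n^{-(2p+2)/(2p+3)}+n^{-1/k}$. The second term cannot be removed, even under the assumptions of the earlier theorem. For normal or gamma outcomes and six standard non-normal copulae with interior parameter values, the earlier rate is minimax and needs no exclusion restriction. For the additive Heckman model with constant variance and $p\ge2$, we find the minimax rate as a function of the strengths of exclusion and correlation, and show that the estimator attains it without knowing either.

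**Key Words:** copula, generalized additive model, minimax rate, non-random sample selection, penalized regression spline, singular information.

## 1 Introduction

An outcome is subject to non-random selection when unobserved factors affect both its value and the chance that it is recorded. Heckman (1979) treated this problem with a selection equation and an outcome equation having jointly normal errors. Smith (2003) linked the equations by an Archimedean copula. Wojtyś and Marra (2015), henceforth WM, allowed additive predictors and exponential family outcomes, and Wojtyś, Marra and Radice (2018) added predictors for scale and shape.

The main theorem of WM gives a linear expansion of the penalized spline estimator and the mean squared error $O(n^{-(2p+2)/(2p+3)})$. It builds on the single equation theory of Kauermann, Krivobokova and Fahrmeir (2009) and Yoshida and Naito (2014). It has two limitations. First, it requires bounded copula derivatives, which excludes the normal, Clayton, Joe and Gumbel families. Second, its proof uses a bound on the inverse information that does not follow from its assumptions. A flexible outcome predictor may absorb a change in the association parameter, and the information then degenerates.

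Theory for models with nonparametric components usually rules out such degeneracy. Examples are the profile likelihood results of Severini and Wong (1992) and Murphy and van der Vaart (2000), and the two-step selection estimators of Kim (2026). Singular likelihoods are better understood in finite dimensions. Lee and Chesher (1986) studied the singularity of Heckman's model, and Rotnitzky, Cox, Bottai and Robins (2000) derived $n^{-1/(2k)}$ rates and limit laws at a fixed singular point. Closest to our minimax results is Song (2026). For Heckman's model with linear predictors, that paper obtains the minimax squared slope risk $n^{-2/3}$, attained by a testing-based estimator. It does not cover likelihood estimators, unknown smooth effects or other copulae.

Our purpose is to determine the error of the WM estimator without a lower bound on the information for the association parameter. We work throughout with smooth, correctly specified models, a smooth positive covariate density and compact parameter ranges.

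Theorem 1 gives a sup-norm expansion and a risk bound, uniformly over parameters identified at order $k$. Theorem 2 shows that, at an identified interior point of order $k\le p+1$, the WM rate holds if and only if $k=1$. Theorem 3 treats the seven basic copulae of WM with normal and gamma outcomes. For association parameters in the interior of their range, twelve of these fourteen models have the WM rate. With the normal copula, the worst-case rate is $n^{-1/3}$ for a normal outcome (constant variance, $p\ge2$), and a gamma outcome can be unidentified.

Section 2 recalls the classical model and Section 3 defines the additive one. Section 4 describes the estimator, and Section 5 contains the general theory. Section 6 applies it to specific models, and Section 7 discusses its scope. The lemmas are proved in the Appendix.

## 2 Classical sample selection model

Let $(Y_1^*,Y_2^*)$ be bivariate normal with means $a_1,a_2$, variances $1,\sigma^2$ and correlation $\theta$. One observes $Y_1=\mathbb 1(Y_1^*>0)$ and $Y_2=Y_1Y_2^*$. With $w=(y_2-a_2)/\sigma$, the log-likelihood is

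$$
\ell=(1-y_1)\log\Phi(-a_1)+y_1\left\{\log\frac{\phi(w)}{\sigma}+\log\Phi\left(\frac{a_1+\theta w}{\sqrt{1-\theta^2}}\right)\right\}. \tag{1}
$$

Write $\xi=\phi/\Phi$ and $\gamma=\sigma\theta$. Two of the scores are proportional at independence:

$$
\partial\ell/\partial\theta=\sigma\,\xi(a_1)\,\partial\ell/\partial a_2\qquad\text{at }\theta=0. \tag{2}
$$

Given $Y_1=1$, the cumulant generating function of $Y_2$ is $\tau\mapsto a_2\tau+\sigma^2\tau^2/2+\log\{\Phi(a_1+\gamma\tau)/\Phi(a_1)\}$. Its first three cumulants are therefore

$$
a_2+\gamma\xi(a_1),\qquad \sigma^2+\gamma^2\xi'(a_1),\qquad \gamma^3\xi''(a_1). \tag{3}
$$

We shall use the inequalities $\xi'<0<\xi''$, valid on all of $\mathbb R$ (Sampford, 1953).

## 3 Generalized additive sample selection model

### 3.1 Random component

Let $a=(a_1,\dots,a_q)$ and $Y_1^*\sim N(a_1,1)$. Let $Y_2^*$ have density $f_2$ and distribution function $F_2$, indexed by $(a_2,\dots,a_q)$. The theorem of WM concerns $q=2$; a third coordinate accommodates an unknown dispersion. The margins are joined by a copula $C_\theta$ with scalar $\theta$. Put

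$$
u=\Phi(-a_1),\qquad v=F_2(y_2),\qquad z=\partial C_\theta(u,v)/\partial v .
$$

Then $Y=(Y_1,Y_2)$ has density $f=e^\ell$, where

$$
\ell(y;a,\theta)=(1-y_1)\log u+y_1\{\log f_2(y_2)+\log(1-z)\},
$$

and

$$
\mathbb P(Y_1=0)=u,\qquad \mathbb P(Y_1=1,\,Y_2\le y_2)=v-C_\theta(u,v). \tag{4}
$$

For the normal copula, $1-z=\Phi\big(\{a_1+\theta\Phi^{-1}(v)\}/\sqrt{1-\theta^2}\big)$. The other basic families of WM are in Table 1, where $\bar u=1-u$ and $\bar v=1-v$.

| Name | $C_\theta(u,v)$ | Open parameter range |
|---|---|---|
| Clayton | $(u^{-\theta}+v^{-\theta}-1)^{-1/\theta}$ | $(0,\infty)$ |
| Joe | $1-(\bar u^\theta+\bar v^\theta-\bar u^\theta\bar v^\theta)^{1/\theta}$ | $(1,\infty)$ |
| Frank | $-\theta^{-1}\log\{1+(e^{-\theta u}-1)(e^{-\theta v}-1)/(e^{-\theta}-1)\}$ | $\mathbb R$ |
| Gumbel | $\exp[-\{(-\log u)^\theta+(-\log v)^\theta\}^{1/\theta}]$ | $(1,\infty)$ |
| AMH | $uv/(1-\theta\bar u\bar v)$ | $(-1,1)$ |
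| FGM | $uv(1+\theta\bar u\bar v)$ | $(-1,1)$ |

*Table 1. Non-normal copulae. The Frank family is extended to $\theta=0$ by continuity.*

### 3.2 Systematic component

The data are independent copies $(X_i,Y_i)$, $i\le n$, of $(X,Y)$, where $X\in[0,1]^d$. Given $X=x$, the density of $Y$ is $f(\cdot\,;\eta^0(x),\theta_0)$.

Fix sets $J_1,\dots,J_q\subset\{1,\dots,d\}$, which may overlap or be empty. Let $\mathcal C$ be the space of continuous functions $h=(h_1,\dots,h_q)$ with

$$
h_l(x)=h_{l0}+\sum_{j\in J_l}h_{lj}(x_j),\qquad \int_0^1h_{lj}=0 .
$$

We call the $h_{lj}$ the components of $h$. With $\mathbf e_l$ the unit vectors, put $h^{[j]}=\sum_{l:\,j\in J_l}h_{lj}\mathbf e_l$. Norms $\|\cdot\|_r$ refer to Lebesgue measure, so $\|h^{[j]}\|_r\le2\|h\|_r$.

Fix a compact box $A\subset\mathbb R^q$ and a compact interval $\Theta$. A function in $\mathcal C$ is *admissible* if it takes values in $A$. We assume that $\eta^0$ is admissible and $\theta_0\in\Theta$.

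**B-spline approximation.** Let $B_1,\dots,B_{K+p}$ be the B-splines of degree $p\ge1$ on $K$ equal subintervals of $[0,1]$, and put $s=p+1$. Let $\mathcal S\subset\mathcal C$ consist of the functions with spline components. We use two standard facts (de Boor, 2001; DeVore and Lorentz, 1993, Chapter 5).

- **S1.** For $1\le r\le\infty$, $\|\sum_i\alpha_iB_i\|_r\asymp K^{-1/r}\|\alpha\|_{\ell^r}$. In particular, $\|h\|_\infty^2\le CK\|h\|_2^2$ on $\mathcal S$.
- **S2.** There is a linear spline quasi-interpolant $Q$, bounded on $C[0,1]$ uniformly in $K$, such that $\|Qg-g\|_\infty\le CK^{-s}\|g\|_{C^s}$. Neighbouring coefficients of $Qg$ differ by at most $CK^{-1}\|g\|_{C^1}$.

Here $\|g\|_{C^s}$ is the largest sup-norm of a derivative of order $0,\dots,s$. We apply $Q$ to additive functions term by term.

## 4 Some estimation details

Write $P_n$ for the sample average, $P$ for the true expectation and $\ell(\eta,\theta)=\ell(Y;\eta(X),\theta)$. For $g,h\in\mathcal S$, whose components have coefficient vectors $\alpha_{lj}(g)$ and $\alpha_{lj}(h)$, define

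$$
\operatorname{pen}(g,h)=\frac1n\sum_{l}\sum_{j\in J_l}\lambda_{lj}\{\Delta_m\alpha_{lj}(g)\}^T\Delta_m\alpha_{lj}(h),
$$

where $\Delta_m$ is the difference matrix of fixed order $m\ge1$. The estimator $(\hat\eta,\hat\theta)$ is any measurable global maximizer of

$$
M_n(\eta,\theta)=P_n\ell(\eta,\theta)-\tfrac12\operatorname{pen}(\eta,\eta)
$$

over admissible $\eta\in\mathcal S$ and $\theta\in\Theta$. This is the criterion of WM, restricted to a compact set.

## 5 Asymptotic theory

Put $\epsilon=n^{-s/(2s+1)}$, so that $\epsilon^2$ is the WM rate. Write $t=\theta-\theta_0$ and $\hat t=\hat\theta-\theta_0$. Let $\dot\ell$ and $\ddot\ell$ be the gradient and Hessian of $\ell$ in $a$, and let $W(x)=-\mathbb E\{\ddot\ell(\eta^0,\theta_0)\mid X=x\}$. The *profile divergence* is

$$
\mathcal D(\theta)=\inf_{\eta\in\mathcal C\text{ admissible}}P\{\ell(\eta^0,\theta_0)-\ell(\eta,\theta)\}.
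$$

Our assumptions are labelled B1–B6 to distinguish them from A1–A6 of WM.

- **B1.** On a bounded open box $\mathcal N\supset A\times\Theta$, the densities $f$ have a common support and $\ell$ is infinitely differentiable in $(a,\theta)$. For all $N$ and $r$, the envelope $L_N=1+\max_{1\le|\nu|\le N}\sup_{\mathcal N}|\partial^\nu\ell|$ satisfies $\int L_N^r\sup_{\mathcal N}f<\infty$.
- **B2.** For each $\theta\in\Theta$, the map $a\mapsto f(\cdot\,;a,\theta)$ is one-to-one on $A$. At each point of $A\times\Theta$, the information matrix for $a$ alone is nonsingular, and $\partial\ell/\partial\theta$ is not almost surely zero.
- **B3.** The smoothing parameters may depend on the data, and $0\le\lambda_{lj}\le\Lambda K^2$.
- **B4.** $X$ has a density $f_X\ge c_0>0$. This density and the components of $\eta^0$ have $C^s$ norm at most $C_0$. The values of $\eta^0$ lie at distance at least $c_0$ from the boundary of $A$.
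- **B5.** $K\asymp n^{1/(2s+1)}$.
- **B6.** For some integer $k\ge1$ and some $c_1>0$, $\mathcal D(\theta)\ge c_1t^{2k}$ on $\Theta$.

B1 asks for more derivatives than A1, but lets them be unbounded and lets $z$ approach one. B3 is the range allowed by A3. By (4), the two requirements on $a$ in B2 hold whenever $z<1$ and the outcome family is identifiable with nonsingular information, since $v-C_\theta(u,v)$ has derivative $1-z$ in $v$. Thus no assumption requires the joint information for $(\eta,\theta)$ to be nonsingular.

Constants $c,C>0$ depend only on the model and on the constants in the assumptions. Statements hold for $n\ge n_0$, with $n_0$ of the same kind. In particular, they are uniform in $(f_X,\eta^0,\theta_0)$.

By Lemma 2 below, the infimum defining $\mathcal D(\theta)$ is attained at a unique $\eta_\theta$ when $\theta$ is near $\theta_0$. This is the least favourable curve of Severini and Wong (1992). Primes denote total derivatives in $\theta$ along this curve, and $\dot\ell_\theta=\dot\ell(\eta_\theta,\theta)$. Define $\eta^*,\zeta_n\in\mathcal S$ by

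$$
P\{h^TW(\eta^*-\eta^0)\}=0,\qquad P(h^TW\zeta_n)=P_n(h^T\dot\ell_{\theta_0})\qquad\text{for all }h\in\mathcal S. \tag{5}
$$

**Theorem 1.** *Assume B1–B6, and put $\delta=1/(50k)$ and $r_n=n^{-1}+\epsilon^{4k/(2k-1)}$. With probability at least $1-Cn^{-2}$, we have $|\hat t|\le n^{-2\delta}$ and*

$$
\big\|\hat\eta-\eta^*-\zeta_n-(\eta_{\hat\theta}-\eta^0)\big\|_\infty\le Cn^{-\delta}\epsilon. \tag{6}
$$

*Moreover, $\|\eta^*-\eta^0\|_\infty\le C\epsilon$, $\sup_x\mathbb E|\zeta_n(x)|^2\le C\epsilon^2$ and $\mathbb E\,\mathcal D(\hat\theta)\le Cr_n$. If also $\mathcal D(\theta)\ge\iota t^2$ on $\Theta$, where $\iota\ge0$ may depend on $n$, then*

$$
\sup_x\mathbb E|\hat\eta(x)-\eta^0(x)|^2\le C\left[n^{-(2p+2)/(2p+3)}+\min\{r_n/\iota,\ r_n^{1/k}\}\right], \tag{7}
$$

*with $C$ independent of $\iota$ and $1/0=\infty$. If $k\le p+1$, then $r_n\le2/n$.*

To describe the error exactly, put

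$$
g_\theta=\ell(\eta_\theta,\theta)-\ell(\eta^0,\theta_0),\qquad G_j=g^{(j)}_{\theta_0}/j!,\qquad I_j=PG_j^2 .
$$

The *order* of the true parameter is the smallest $j\ge1$ with $I_j>0$. Differentiating Lemma 2(i) shows that $G_1$ is orthogonal to all scores $h^T\dot\ell_{\theta_0}$ with $h\in\mathcal C$. Hence $I_1$ is the efficient information for $\theta$.

**Theorem 2.** *Assume B1–B5 for a fixed distribution of order $k\le p+1$, with $\theta_0$ interior to $\Theta$. Suppose that $\mathcal D$ is bounded away from zero outside every neighbourhood of $\theta_0$. Fix $x$, and let $Z\sim N(0,1/I_k)$.*

*(i) If $k=1$, then $\mathbb E|\hat\eta(x)-\eta^0(x)|^2=O(\epsilon^2)$ and $\sqrt n\,\hat t\Rightarrow Z$. For $J_l\ne\emptyset$,*

$$
\{\hat\eta_l(x)-\eta_l^*(x)\}/\operatorname{sd}\{\zeta_{n,l}(x)\}\Rightarrow N(0,1).
$$

*(ii) If $k\ge2$, then $\eta'_{\theta_0}(x)$ is a nonzero vector with first coordinate zero, and*

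$$
n^{1/(2k)}|\hat\eta(x)-\eta^0(x)|\Rightarrow|\eta'_{\theta_0}(x)|\,|V|^{1/k},
$$

*where $V=Z$ for odd $k$ and $V=\max(Z,0)$ for even $k$. The mean squared error has exact order $n^{-1/k}$. Every estimator of $\eta(x)$ has mean squared error at least $cn^{-1/k}$ under either $(\eta^0,\theta_0)$ or $(\eta_\theta,\theta)$, where $\theta=\theta_0+n^{-1/(2k)}$.*

The limit in (ii) has the form found by Rotnitzky et al. (2000) for parametric models.

We need four lemmas, all under B1–B5. Let $L=L_{k+4}$. Let $\mathcal B$ consist of the constants $\mathbf e_l$ and the functions $KB_i(x_j)\mathbf e_l$ with $j\in J_l$. These span $\mathcal S$ and satisfy $\|b\|_1\le C$.

**Lemma 1.** *For $h\in\mathcal S$, $\|h\|_\infty\le C\max_{b\in\mathcal B}|P(b^TWh)|$.*

**Lemma 2.** *On an interval $U=[\theta_0-c,\theta_0+c]$ there is a smooth curve $\theta\mapsto\eta_\theta\in\mathcal C$ with $\eta_{\theta_0}=\eta^0$. Each of its derivatives is uniformly bounded in sup-norm, and its values lie in $A$, at least $c_0/2$ from the boundary. For $\theta\in U$:*

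*(i) $P(h^T\dot\ell_\theta)=0$ for all $h\in\mathcal C$;*

*(ii) $P\{\ell(\eta_\theta,\theta)-\ell(\eta,\theta)\}\ge c\|\eta-\eta_\theta\|_2^2$ for all admissible $\eta$;*

*(iii) the components of $\eta_\theta$ and $\eta'_\theta$ have $C^s$ norm at most $C$.*

Put $\omega_\theta=Q\eta_\theta-\eta_\theta$. By S2 and (iii), $\|\omega_\theta\|_\infty+\|\omega'_\theta\|_\infty\le C\epsilon$.

**Lemma 3.** *With probability at least $1-Cn^{-2}$, the following hold simultaneously.*

*(a) $|(P_n-P)\{\ell(\eta,\theta)-\ell(\eta^0,\theta_0)\}|\le n^\delta\epsilon$ for admissible $\eta\in\mathcal S$ and $\theta\in\Theta$.*

*(b) $P_n(|b|L)\le C$ and $|P_nb^T\dot\ell_\theta|+|P_nb^T\dot\ell'_\theta|\le n^\delta\epsilon$ for $b\in\mathcal B$ and $\theta\in U$.*

*(c) $|P_nb^T\ddot\ell(\eta^0,\theta_0)h+Pb^TWh|\le n^{-2\delta}\|h\|_\infty$ for $b\in\mathcal B$ and $h\in\mathcal S\cup\{\omega_{\theta_0}\}$.*

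*(d) $|P_n(\omega_\theta^T\dot\ell_\theta)'|\le\epsilon^2$ for $\theta\in U$.*

*In addition, $\mathbb EN_n^4\le C\epsilon^4$, where*

$$
N_n=\sup\{|P_nh^T\dot\ell_\theta|+|P_nh^T\dot\ell'_\theta|:\ \theta\in U,\ h\in\mathcal S,\ \|h\|_2\le1\}.
$$

**Lemma 4.** *If B6 also holds, there is a variable $Z_n\ge0$ with $\mathbb EZ_n^2\le C$ such that $|(P_n-P)g_\theta|\le Z_n\{\mathcal D(\theta)/n\}^{1/2}$ on $U\cap\Theta$.*

**Proof of Theorem 1.** The spline fit changes the profile likelihood by about $\epsilon^2$, which is much larger than $1/n$. The main task is to show that this change is nearly constant in $\theta$.

We work on the event of Lemma 3, which does not involve the smoothing parameters. Note that $K/n\asymp\epsilon^2$, $\epsilon\le n^{-2/5}$ and $K\epsilon\le Cn^{-1/5}$. For $g\in\mathcal S$, let $\operatorname{osc}(g)\le C\|g\|_\infty$ be the largest difference between neighbouring coefficients of a component. For $g,h\in\mathcal S$ and $b\in\mathcal B$, B3 gives

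$$
|\operatorname{pen}(g,h)|\le CK^2\epsilon^2\operatorname{osc}(g)\operatorname{osc}(h),\qquad |\operatorname{pen}(g,b)|\le CK^2\epsilon^2\operatorname{osc}(g). \tag{8}
$$

By S2, $\operatorname{osc}(Q\eta_\theta)+\operatorname{osc}(Q\eta'_\theta)\le C/K$.

*Step 1: localization.* Since $M_n(\hat\eta,\hat\theta)\ge M_n(Q\eta^0,\theta_0)$, Lemma 3(a) and (8) give $\mathcal D(\hat\theta)\le Cn^\delta\epsilon$. By B6, $\hat\theta$ belongs to

$$
T=\{\theta\in\Theta:|t|\le n^{-2\delta}\}.
$$

For $\theta\in T$, let $\hat\eta_\theta$ be any admissible spline maximizing $M_n(\cdot,\theta)$, and put $h_\theta=\hat\eta_\theta-Q\eta_\theta$. Comparison with $Q\eta_\theta$, together with Lemma 2(ii), gives $\|h_\theta\|_2^2\le Cn^\delta\epsilon$. Hence

$$
\|h_\theta\|_\infty^2\le CKn^\delta\epsilon\le n^{-4\delta}.
$$

The constraint is therefore inactive, and $P_nb^T\dot\ell(\hat\eta_\theta,\theta)=\operatorname{pen}(\hat\eta_\theta,b)$ for all $b\in\mathcal B$.

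*Step 2: expansion at fixed $\theta$.* Expand the left side of this equation around $\eta_\theta$, with increment $h_\theta+\omega_\theta$. All intermediate Hessians are within $Cn^{-2\delta}L$ of $\ddot\ell(\eta^0,\theta_0)$. We also have

$$
\|\omega_\theta-\omega_{\theta_0}\|_\infty\le Cn^{-2\delta}\epsilon,\qquad |P_nb^T(\dot\ell_\theta-\dot\ell_{\theta_0})|\le n^{-\delta}\epsilon .
$$

By (8), the right side of the equation is $O\{n^{-2\delta}(\epsilon+\|h_\theta\|_\infty)\}$. Parts (b) and (c) of Lemma 3 now yield, uniformly in $b$,

$$
Pb^TW(h_\theta+\omega_{\theta_0})=P_nb^T\dot\ell_{\theta_0}+O(n^{-\delta}\epsilon+n^{-2\delta}\|h_\theta\|_\infty).
$$

By (5) and Lemma 1,

$$
\|h_\theta+Q\eta^0-\eta^*-\zeta_n\|_\infty\le C(n^{-\delta}\epsilon+n^{-2\delta}\|h_\theta\|_\infty). \tag{9}
$$

They also give $\|Q\eta^0-\eta^*\|_\infty\le C_1\epsilon$ and $\|\zeta_n\|_\infty\le Cn^\delta\epsilon$. Absorbing the last term of (9), we get $\|h_\theta\|_\infty\le Cn^\delta\epsilon$. Thus the right side of (9) is $O(n^{-\delta}\epsilon)$. Since

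$$
h_\theta+Q\eta^0=\hat\eta_\theta-(\eta_\theta-\eta^0)-(\omega_\theta-\omega_{\theta_0}),
$$

this proves (6). The bound on $\eta^*-\eta^0$ follows as well.

Let $\chi\in\mathcal S$ represent the functional $h\mapsto h_l(x)$ in the inner product $P(g^TWh)$. Then

$$
\zeta_{n,l}(x)=P_n\chi^T\dot\ell_{\theta_0},\qquad \mathbb E\zeta_{n,l}(x)^2=\frac1n\sup_{0\ne h\in\mathcal S}\frac{h_l(x)^2}{P(h^TWh)}\le\frac{CK}{n}. \tag{10}
$$

*Step 3: the profile likelihood.* Let

$$
\mathcal H=\{h\in\mathcal S:\|h-\zeta_n\|_\infty\le(C_1+1)\epsilon\}.
$$

This set does not depend on $\theta$ and contains every $h_\theta$. For $h\in\mathcal H$ and $\theta\in T$, the spline $Q\eta_\theta+h$ is admissible. Therefore

$$
\operatorname{pl}(\theta):=M_n(\hat\eta_\theta,\theta)-P_n\ell(\eta^0,\theta_0)=P_ng_\theta-\pi(\theta)+R(\theta), \tag{11}
$$

where $\pi(\theta)=\frac12\operatorname{pen}(Q\eta_\theta,Q\eta_\theta)$ and $R(\theta)=\max_{h\in\mathcal H}\Gamma(\theta,h)$. Writing $e=\omega_\theta+h$,

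$$
\Gamma(\theta,h)=P_ne^T\dot\ell_\theta+\int_0^1(1-\tau)P_ne^T\ddot\ell(\eta_\theta+\tau e,\theta)e\,d\tau-\operatorname{pen}(Q\eta_\theta,h)-\tfrac12\operatorname{pen}(h,h).
$$

Taking $h=\zeta_n$ in (5) gives $\|\zeta_n\|_2\le CN_n$. Hence $\|h\|_2\le C(N_n+\epsilon)$ on $\mathcal H$. The inequality $(\sum\alpha_iB_i)^2\le\sum\alpha_i^2B_i$, with S1 and Lemma 3(b), gives $P_n(L|h|^2)\le C\|h\|_2^2$.

Now differentiate $\Gamma$ in $\theta$ with $h$ fixed. The first term contributes at most $\epsilon^2+N_n\|h\|_2$, by Lemma 3(d). The second contributes at most $CP_n\{L(\epsilon^2+|h|^2)\}$. The third contributes $O(Kn^\delta\epsilon^3)=o(\epsilon^2)$, by (8), and the fourth is constant. A maximum of functions with a common Lipschitz constant has that Lipschitz constant. So, on $T$,

$$
|R(\theta)-R(\tilde\theta)|\le C_*(N_n^2+\epsilon^2)|\theta-\tilde\theta|,\qquad |\pi'(\theta)|\le C\epsilon^2. \tag{12}
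$$

The constant $C_*$ does not depend on $\Lambda$, although $n_0$ does.

*Step 4: the risk.* Put $\hat{\mathcal D}=\mathcal D(\hat\theta)$, and recall that $Pg_\theta=-\mathcal D(\theta)$. From $\operatorname{pl}(\hat\theta)\ge\operatorname{pl}(\theta_0)$, (12), Lemma 4 and B6,

$$
\hat{\mathcal D}\le Z_n(\hat{\mathcal D}/n)^{1/2}+C(N_n^2+\epsilon^2)\hat{\mathcal D}^{1/(2k)}.
$$

One of the two terms on the right is at least $\hat{\mathcal D}/2$. Thus

$$
\hat{\mathcal D}\le4Z_n^2/n+C(N_n^2+\epsilon^2)^{2k/(2k-1)}.
$$

The exponent is at most two, so the right side has expectation at most $Cr_n$. All losses are bounded, so the complement of our event contributes $O(n^{-2})$. This proves $\mathbb E\hat{\mathcal D}\le Cr_n$. By Jensen's inequality,

$$
\mathbb E\hat t^2\le C\min\{r_n/\iota,\ r_n^{1/k}\}.
$$

Finally, (7) follows from (6), (10) and $\|\eta_\theta-\eta^0\|_\infty\le C|t|$. The last assertion holds because $4sk\ge(2s+1)(2k-1)$ when $k\le s$. $\square$

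For lower bounds we use Le Cam's two-point bound (Tsybakov, 2009, Theorem 2.2). Suppose two laws of one observation have squared Hellinger distance at most $C/n$. Then, under one of them, any estimator has mean squared error at least $c$ times the squared distance between the two target values.

**Proof of Theorem 2.** We have $g_\theta=t^kG_k+O(|t|^{k+1}L)$. Since $Pe^{g_\theta}=1$,

$$
\mathcal D(\theta)=P(e^{g_\theta}-1-g_\theta),\qquad\text{and}\qquad 0\le e^g-1-g\le\tfrac12g^2\max(1,e^g). \tag{13}
$$

By B1 and dominated convergence, $\mathcal D(\theta)\sim I_kt^{2k}/2$. Hence B6 holds and $PG_k=0$. Theorem 1 then gives the upper risk bounds, and $\hat w=\sqrt n\,\hat t^k=O_P(1)$.

Put $w=\sqrt n\,t^k$ and $\Xi_n=\sqrt nP_nG_k$, so that $\Xi_n/I_k\Rightarrow Z$. Because $k\le s$, we have $n\epsilon^2n^{-1/(2k)}\to0$. By (11), (12) and the remainder bound (16) in the Appendix,

$$
n\{\operatorname{pl}(\theta)-\operatorname{pl}(\theta_0)\}=w\,\Xi_n-I_kw^2/2+o_P(1),
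$$

uniformly for bounded $w$. In the limit, $w$ ranges over $\mathbb R$ for odd $k$ and over $[0,\infty)$ for even $k$. By strong concavity, $\hat w$ is within $o_P(1)$ of the maximizer of this parabola over that range. So $\hat w\Rightarrow V$, with $V=Z$ when $k=1$.

For (i), take $h=B_i(x_j)\mathbf e_l$ with $B_i(x_j)\ge1/s$ in (10). This shows that the variance there has exact order $K/n$. Also $\|\chi\|_2^2\le CK$ and $\|\chi\|_\infty\le CK$, so Lyapunov's ratio is $O(\sqrt{K/n})$. The term $\eta_{\hat\theta}-\eta^0=O_P(n^{-1/2})$ in (6) is negligible, which gives the normal limit.

For (ii), $G_1=\partial\ell/\partial\theta+\dot\ell_{\theta_0}^T\eta'_{\theta_0}$ vanishes almost surely. Its conditional second moment is continuous in $x$, and so is zero for every $x$. By B2, $\eta'_{\theta_0}(x)\ne0$. Evaluating $G_1$ at $Y_1=0$ shows that the first coordinate is zero. Since $\epsilon=o(n^{-1/4})$, (6) gives

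$$
\hat\eta(x)-\eta^0(x)=\hat t\,\eta'_{\theta_0}(x)+o_P(n^{-1/(2k)}).
$$

This proves the limit law, and Fatou's lemma bounds the risk of $\hat\eta$ from below. The last claim is the two-point bound, since the squared Hellinger distance is at most $\mathcal D(\theta)\le C/n$. $\square$

**Remark.** WM propose a normal approximation for $\hat\eta(x)$ with variance of order $K/n$. Under the conditions of Theorem 2, such an approximation is valid when the efficient information is positive and fails when it is zero.

## 6 Specific models

### 6.1 Normal and gamma outcomes

Let $q=3$. The outcome is either normal with mean $a_2$ and standard deviation $e^{a_3}$, or gamma with mean $e^{a_2}$ and shape $e^{a_3}$. Assume B3 and B5. To ensure that the classes below are rich enough, let $J_2\ne\emptyset$, $A\supset[-1,1]^3$, $c_0\le1/4$ and $C_0\ge1$.

Let $\mathcal P$ be the class of laws in the model that satisfy B4. Fix $x$. For $\mathcal Q\subset\mathcal P$, put

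$$
\hat{\mathcal R}(\mathcal Q)=\sup_{\mathcal Q}\mathbb E\{\hat\eta_2(x)-\eta_2^0(x)\}^2,
$$

and let $\mathcal R(\mathcal Q)$ be the infimum of this quantity over all estimators.

We measure the strength of exclusion by

$$
\beta=\inf_g\|\xi(\eta_1^0)-g\|_2,
$$

where $g$ runs over additive functions of the covariates in $J_2$. Let $\mathcal P(\beta_*,\theta_*)$ be the subclass with $\beta\ge\beta_*$ and $|\theta_0|\ge\theta_*$.

**Theorem 3.** *In this setting the following hold.*

*(a) Take either outcome and any copula in Table 1, with $\Theta$ inside the listed open range. For all $p\ge1$ and all $J_1,J_3$,*

$$
\mathcal R(\mathcal P)\asymp\hat{\mathcal R}(\mathcal P)\asymp n^{-(2p+2)/(2p+3)}.
$$

*(b) Take the normal copula and normal outcome, with $J_3=\emptyset$, $p\ge2$, and $0$ interior to $\Theta\subset(-1,1)$. Let $\beta_*,\theta_*\in[0,c]$ for a sufficiently small $c$, with $\beta_*=0$ if $J_1\subset J_2$. Uniformly in these values, $\mathcal Q=\mathcal P(\beta_*,\theta_*)$ satisfies*

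$$
\mathcal R(\mathcal Q)\asymp\hat{\mathcal R}(\mathcal Q)\asymp n^{-(2p+2)/(2p+3)}+\min\left\{\frac1{n\beta_*^2},\ \frac1{n\theta_*^4},\ n^{-1/3}\right\}. \tag{14}
$$

*(c) Take the normal copula and gamma outcome. If $\Theta$ contains $0$ and $-1/\sqrt2$, then $\mathcal R(\mathcal P)\ge(\log2)^2/4$ for every $n$.*

In (b), the WM rate is therefore attainable exactly when $\beta_*^2+\theta_*^4\gtrsim n^{-1/(2p+3)}$. Two further lemmas verify the assumptions of Theorem 1.

**Lemma 5.** *The models in (a) satisfy B1 and B2, and satisfy B6 with $k=1$ uniformly over $\mathcal P$.*

**Lemma 6.** *The model in (b) satisfies B1 and B2. For any $p\ge1$, uniformly over $\mathcal P$,*

$$
\mathcal D(\theta)\ge c\{(\beta^2+\theta_0^4)t^2+t^6\}.
$$

**Proof of Theorem 3.** The upper bounds follow from (7) and these lemmas.

For the lower bound in (b), we use a path that matches two cumulants, as does Song (2026). Let $X$ be uniform. If $\beta_*>0$, choose $j\in J_1\setminus J_2$ and put $\eta_1=\alpha(x_j-1/2)$. Then $\beta$ is the standard deviation of $\xi(\eta_1)$, which is at least $c\alpha$. We can thus take $\alpha=C\beta_*$. If $\beta_*=0$, put $\eta_1=0$. For small $\gamma$, set

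$$
\eta_2=-\gamma\xi(0),\qquad \sigma^2=1+\gamma^2\xi(0)^2,\qquad \theta=\gamma/\sigma .
$$

Write $\xi_0=\xi(0)$, so that $\xi'(0)=-\xi_0^2$. At $a_1=0$, the expression in braces in (1) equals, up to a constant and $O(|\gamma|^3L)$,

$$
-\tfrac12\gamma^2\xi_0^2-\tfrac12(y_2+\gamma\xi_0)^2(1-\gamma^2\xi_0^2)+\gamma\xi_0(y_2+\gamma\xi_0)-\tfrac12\gamma^2\xi_0^2y_2^2 .
$$

The coefficients of $\gamma$ and $\gamma^2$ vanish. So the score along the path is $O\{(\gamma^2+\beta_*)L\}$.

Let $\tau^2$ be the minimum in (14). The laws at $\gamma=2\theta_*$ and $\gamma=2\theta_*+\tau$ belong to $\mathcal Q$. Integrating the derivative of $\sqrt f$ bounds their Hellinger distance by

$$
C\tau(\beta_*+\theta_*^2+\tau^2)\le Cn^{-1/2}.
$$

Their targets differ by $\tau\xi_0$. The two-point bound gives the second term of (14).

For the term $\epsilon^2$, start from the first of these laws in (b), and from $\eta=0$ with uniform $X$ in (a). Add to one component of $\eta_2$ the bump $cK^{-s}\psi\{K(\cdot-x_j)\}$, where $\psi$ is smooth, compactly supported and $\psi(0)=1$. The new law remains in the class. The squared Hellinger distance is at most $CK^{-2s-1}\le C/n$, so the two-point bound applies again.

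For (c), take $\eta=0$ and $\theta=-1/\sqrt2$. Then $1-z=1-v=e^{-y_2}$, so the density on $\{Y_1=1\}$ is $e^{-2y_2}$. The parameters $\eta=(0,-\log2,0)$ and $\theta=0$ give the same observed law. $\square$

### 6.2 Bounded copula derivatives do not suffice

Take $q=2$, the FGM copula with $0$ interior to $\Theta\subset(-1,1)$, and the exponential family $f_2(y)\propto e^{a_2y}$ on $[0,1]$. Let $X$ be uniform, $\eta^0=0$ and $\theta_0=0$, with $0$ interior to $A$. The copula is a polynomial, $z$ is bounded away from one, and $\eta^0$ is a spline. With B3 and B5, all of A1–A6 of WM hold, as do B1, B2 and B4.

**Proposition 1.** *In this model, $\mathbb E\{\hat\eta_2(x)-\eta_2^0(x)\}^2\asymp n^{-1/2}$ for every $p\ge1$ and every $x$.*

**Proof.** At $a_1=0$ we have $1-z=\{1+\theta(v-1/2)\}/2$. At the true parameter, the scores for $\theta$ and $a_2$ both equal $Y_1(Y_2-1/2)$. Hence $G_1=0$ and $\eta'_{\theta_0}=-\mathbf e_2$. Since $F_2(y)=y+a_2y(y-1)/2+O(a_2^2)$, on $\{Y_1=1\}$ the function $G_2$ is $-Y_2^2$ plus an affine function of $Y_2$. The order is therefore two.

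Any $(a,\theta)$ giving the true density has $a_1=0$ and $F_2+\theta(F_2^2-F_2)/2=y$. If $a_2\ne0$, the left side is a polynomial in $e^{a_2y}$, which is impossible. So $a_2=0$, and then $\theta=0$. By compactness, $\mathcal D$ is bounded away from zero outside each neighbourhood of $0$. Theorem 2(ii) applies, with the leading error in the second coordinate. $\square$

### 6.3 The second term of $r_n$ is needed

**Proposition 2.** *Take the model of Theorem 3(b), but with $p=m=d=1$ and $J_1=J_2=\{1\}$. Let $\lambda_{11}=0$ and $\lambda_{21}=\Lambda K^2$, where $\Lambda$ is a sufficiently large constant. Then $\hat{\mathcal R}(\mathcal P)\asymp n^{-8/25}$, which is the order of $r_n^{1/k}$ for $k=3$.*

**Proof.** The upper bound follows from Lemma 6 and (7). For the lower bound, let $X$ be uniform, $\eta^0(x)=(x/2,-x/2,0)$ and $\theta_0=-\tau$, where $\tau=\epsilon^{2/5}$. Then $[-2\tau,\tau]\subset T$ and $\tau^6=\tau\epsilon^2\gg1/n$.

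Consider the path $\theta\mapsto(\eta^0-(\theta+\tau)\xi(\eta_1^0)\mathbf e_2,\theta)$. By (2), the derivative of $\ell$ along it vanishes at $\theta=0$. The values of $\ell$ at $\pm\tau$ thus differ by $O(\tau^3L)$. As in (13), it follows that $\mathcal D(\tau)\le C\tau^6$.

Differentiate Lemma 2(i), and use (2) and the bounded inverse constructed in the proof of that lemma. This gives $\eta'_\theta=-\xi(\eta_1^0)\mathbf e_2+O(\tau)$ on $[-2\tau,\tau]$. Take $Q$ to be interpolation at the knots. By Lemma 2(iii), the increments of $\eta_{\theta,2}$ between knots are $-\{1+O(\tau)\}/(2K)$, and those of $\eta'_{\theta,2}$ are $O(1/K)$. Summing their products gives

$$
\pi'(\theta)=-\frac{\Lambda K}{2n}\{\xi(0)-\xi(1/2)+o(1)\}\le-c\Lambda\epsilon^2 .
$$

For $\theta\in[-2\tau,0]$, Lemma 4, (11) and (12) now yield

$$
\operatorname{pl}(\tau)-\operatorname{pl}(\theta)\ge(\tau-\theta)\{c\Lambda\epsilon^2-C_*(N_n^2+\epsilon^2)\}-C\tau^6-Z_n^2/(2n),
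$$

with constants free of $\Lambda$. For large $\Lambda$ and then large $n$, this is positive for all such $\theta$ with probability at least $1/2$. In that case $|\hat t|>\tau$, and (6) gives $|\hat\eta_2(x)-\eta_2^0(x)|\ge c\tau$. Finally, $\tau^2=n^{-8/25}$. $\square$

## 7 Discussion

The error of the penalized estimator splits into the usual smoothing error and a displacement along the least favourable curve. When $k\le p+1$, the unknown smooth effects leave $\mathbb E\,\mathcal D(\hat\theta)$ at the parametric order $1/n$, even if the information vanishes. Some limits of these results should be noted.

- Our assumptions are not all weaker than those of WM. We require correct specification, further smoothness, a global maximizer over a compact set, and B6. In return, the risk is measured from the true predictor rather than its spline approximation. Proposition 1 shows that some condition beyond A1–A6 is unavoidable.
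- Data-driven smoothing parameters are covered when they are confined to the range in B3. The number of knots is matched to the smoothness, and adaptation to unknown smoothness is not addressed.
- Proposition 2 concerns the penalized likelihood estimator with a particular penalty. We do not determine the minimax rate of the additive Heckman model for $p=1$.

Natural next questions are confidence intervals that remain valid across the regimes in (14), and association parameters that depend on covariates.

## Appendix: Proofs of Lemmas

**Proof of Lemma 1.** We isolate one covariate at a time, as in backfitting theory (Mammen, Linton and Nielsen, 1999), and then use the usual band matrix argument.

Let $\tau=\max_b|P(b^TWh)|$. By S1, $h$ is a combination of elements of $\mathcal B$ whose absolute coefficients sum to at most $C\|h\|_1$. Thus

$$
c\|h\|_2^2\le P(h^TWh)\le C\tau\|h\|_2,
$$

and $\|h\|_2\le C\tau$.

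Fix $j$ and let $b=KB_i(x_j)\mathbf e_l$ with $j\in J_l$. Since $h-h^{[j]}$ does not depend on $x_j$,

$$
|Pb^TW(h-h^{[j]})|\le C\|b\|_1\|h-h^{[j]}\|_1\le C\tau .
$$

Hence the coefficient vector $\alpha$ of $h^{[j]}$ satisfies $\|G\alpha\|_{\ell^\infty}\le C\tau$, where $G$ has entries $KP(B_iB_{i'}W_{ll'})$. Ordered by $i$, this symmetric matrix has bounded bandwidth. Its spectrum lies in $[c,C]$, by S1, B2 and B4. The entries of the inverse of such a matrix decay geometrically away from the diagonal, with constants depending only on the bandwidth and the spectral bounds (Demko, Moss and Smith, 1984). So $\|\alpha\|_{\ell^\infty}\le C\tau$. The intercepts are bounded by $\|h\|_2$. $\square$

**Proof of Lemma 2.** Let $\kappa_x(a,\theta)$ be the Kullback–Leibler divergence from $f(\cdot\,;\eta^0(x),\theta_0)$ to $f(\cdot\,;a,\theta)$. By B1 it is a smooth function of $(\eta^0(x),\theta_0,a,\theta)$ with bounded derivatives. Write $\nabla$ for its gradient in $a$.

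*Existence.* Let $\Pi$ be the Lebesgue $L^2$ projection onto the closure of $\mathcal C$:

$$
(\Pi g)_l=\int g_l\,dx+\sum_{j\in J_l}\left(\int g_l\,dx_{-j}-\int g_l\,dx\right).
$$

It is bounded in sup-norm. The map $(\eta,\theta)\mapsto\Pi[f_X\nabla\kappa_x(\eta(x),\theta)]$ is smooth into $\mathcal C$, with uniformly bounded derivatives, and vanishes at the true parameter. Its derivative in $\eta$ there is $\mathcal Ih=\Pi(f_XWh)$.

The operator $\mathcal I$ is coercive in $L^2$. For $g\in\mathcal C$, the equation $\mathcal Ih=g$ thus has a unique additive solution, and $\|h\|_2\le C\|g\|_\infty$. Let $E_j$ project onto the coordinates $l$ with $j\in J_l$. Integrating the equation gives

$$
\left(E_j\int f_XW\,dx_{-j}\right)h^{[j]}(x_j)=E_j\int\{g-f_XW(h-h^{[j]})\}\,dx_{-j}.
$$

The matrix on the left is uniformly positive definite on the range of $E_j$. The right side is continuous in $x_j$ and bounded by $C\|g\|_\infty$, because $h-h^{[j]}$ is free of $x_j$. So $\mathcal I^{-1}$ is uniformly bounded on $\mathcal C$. The implicit function theorem gives the curve, its derivative bounds and (i), on an interval of uniform length.

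*Part (ii).* We claim that if $|\tilde a-\eta^0(x)|+|t|\le\rho_1$ for a small $\rho_1$, then for all $a\in A$,

$$
\kappa_x(a,\theta)\ge\kappa_x(\tilde a,\theta)+\nabla\kappa_x(\tilde a,\theta)^T(a-\tilde a)+c|a-\tilde a|^2. \tag{15}
$$

Choose $\rho_2$ so that $\nabla^2\kappa_x\ge cI$ when $|a-\eta^0(x)|\le\rho_2$ and $|t|\le\rho_2$. For $a$ in this ball, (15) follows from Taylor's theorem. Outside it, B2 and compactness give $\kappa_x(a,\theta)\ge c(\rho_2)-C\rho_1$, while the first two terms on the right of (15) are $O(\rho_1)$. Since $A$ is bounded, the claim follows for small $\rho_1$.

Now shrink $U$, put $\tilde a=\eta_\theta(x)$ and $a=\eta(x)$, and integrate. The linear term vanishes by (i).

*Part (iii).* Fix $\theta$ and $j$. The continuous function $\eta_\theta^{[j]}$ solves $\Psi(x_j,\eta_\theta^{[j]}(x_j))=0$, where

$$
\Psi(x_j,y)=E_j\int f_X\nabla\kappa_x\big(y+(\eta_\theta-\eta_\theta^{[j]})(x_{-j}),\theta\big)\,dx_{-j}.
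$$

By B4, $\Psi$ has bounded continuous derivatives up to order $s$, regardless of the smoothness of the other components. Its Jacobian in $y$ is uniformly positive definite along the solution. The finite-dimensional implicit function theorem therefore bounds the $C^s$ norm of $\eta_\theta^{[j]}$.

Differentiating the equation in $\theta$ gives a linear equation for $(\eta'_\theta)^{[j]}(x_j)$. Its matrix is the same Jacobian, and both this matrix and the right side have bounded $C^s$ norm in $x_j$. This proves (iii). $\square$

**Proof of Lemma 3.** By B1, every conditional moment of $L$ given $X$ is bounded. So $L(Y_i)\le n^{\delta/2}$ for all $i$, with probability at least $1-Cn^{-2}$.

Consider at most $n^{CN}$ functions $\psi$, each satisfying $|\psi|\le\varphi(X)L$ for some $0\le\varphi\le M$ with $P\varphi^2\le\sigma^2$. Truncation at $L\le n^{\delta/2}$ changes their means by $O(Mn^{-2})$. Bernstein's inequality and a union bound give, with probability at least $1-Cn^{-2}$,

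$$
\max_\psi|(P_n-P)\psi|\le C\left\{\sigma\sqrt{N\log n/n}+Mn^{\delta/2}N\log n/n\right\}.
$$

The families in the lemma are Lipschitz in their continuous parameters, with constant at most $CKL$. It thus suffices to treat sup-norm nets of mesh $n^{-2}$. Up to constants, take $(\sigma^2,M,N)$ to be $(1,1,K)$ for (a), $(K,K,1)$ for (b) and (c), and $(\epsilon^2,\epsilon,1)$ for (d).

The score terms in (b) and (d) have mean zero, by Lemma 2(i) and its derivative, and $P(|b|L)\le C$. For (c), apply the bound to $\omega_{\theta_0}$, to the constants and to single B-splines. A general $h\in\mathcal S$ is a sum of $O(K)$ terms of the last two kinds, with coefficients $O(\|h\|_\infty)$. It remains to note that $Kn^\delta\epsilon=o(n^{-2\delta})$.

For the last assertion, let $(\varphi_i)$ be an orthonormal basis of $\mathcal S$. By S1, $\sum_i|\varphi_i(x)|^2\le CK$. For $j=0,1,2$, the vector $V_j(\theta)=(\varphi_i^T\dot\ell_\theta^{(j)})_i$ has mean zero and squared norm at most $CKL^2$. Hence

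$$
\mathbb E|P_nV_j(\theta)|^4\le3n^{-2}P|V_j(\theta)|^4\le C\epsilon^4 .
$$

Finally, $N_n\le\sum_{j=0}^1\{|P_nV_j(\theta_0)|+\int_U|P_nV_{j+1}(\theta)|\,d\theta\}$. $\square$

**Proof of Lemma 4.** We have $e^g-1-g\ge g^2/3$ for $|g|\le1$, and $|g_\theta|\le C|t|L$. By the identity in (13) and B6,

$$
Pg_\theta^2\le3\mathcal D(\theta)+Pg_\theta^{2k}\le3\mathcal D(\theta)+Ct^{2k}\le C\mathcal D(\theta).
$$

Let $\bar g_\theta=\sum_{j=1}^kt^jG_j$. Then $P(g_\theta-\bar g_\theta)^2\le Ct^{2k}$, so $P\bar g_\theta^2\le C\mathcal D(\theta)$ too. All the $\bar g_\theta$ lie in one space of dimension at most $k$. For an $L^2(P)$ orthonormal basis $(\psi_i)$ of that space,

$$
|(P_n-P)\bar g_\theta|^2\le C\mathcal D(\theta)\sum_i\{(P_n-P)\psi_i\}^2,
$$

and the sum has expectation at most $k/n$. Taylor's formula gives

$$
|(P_n-P)(g_\theta-\bar g_\theta)|\le|t|^k\int_{|\tau-\theta_0|\le|t|}|(P_n-P)g_\tau^{(k+1)}|\,d\tau . \tag{16}
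$$

The integrand has second moment at most $C/n$, and $|t|^k\le C\mathcal D(\theta)^{1/2}$. Extending the integral to $U$ and adding the two bounds defines $Z_n$. $\square$

**Proof of Lemma 5.** *Envelopes.* Put $M(y)=1+|y|$ for the normal outcome and $M(y)=1+y+|\log y|$ for the gamma outcome. On compact parameter sets, every power of $M$ is integrable against $\sup f_2$. Also $f\le f_2$ on $\{y_1=1\}$.

Call a function *tame* if it and each of its parameter derivatives are bounded by a constant times a power of $M$, uniformly on compact parameter sets. Sums and products of tame functions are tame. So is the exponential of a tame function that is bounded above. So is a smooth function of tame arguments that stay in a compact subset of its domain. For B1 it suffices to show that $\ell$ is tame.

Clearly $\log f_2$ is tame. For any parameter derivative $\partial^\nu$,

$$
\partial^\nu v/v=\mathbb E\{(\partial^\nu f_2/f_2)(Y_2^*)\mid Y_2^*\le y\}.
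$$

The usual normal and gamma tail estimates give $\mathbb E\{M(Y_2^*)^r\mid Y_2^*\le y\}\le C_rM(y)^r$ and $|\log v|\le CM^2$. The same statements hold for the upper tail. Hence $\log v$ and $\log\bar v$ are tame. It remains to treat $\log(1-z)$.

- *Frank, AMH and FGM.* These have smooth positive densities on the closed square. So $1-z$ is smooth and bounded away from zero.
- *Clayton.* Here $z=\{1+(u^{-\theta}-1)v^\theta\}^{-1-1/\theta}$. Thus $1-z$ is $v^\theta$ times a smooth positive function of $(v^\theta,u,\theta)$, for $v^\theta\in[0,1]$.
- *Joe.* Here $z=(1-\bar u^\theta)\bar v^{\theta-1}\{\bar u^\theta+(1-\bar u^\theta)\bar v^\theta\}^{1/\theta-1}$. This is tame and at most $1-\bar u^\theta$.
- *Gumbel.* Put $w=-\log v$, $w_0=-\log u$ and $S=(w^\theta+w_0^\theta)^{1/\theta}$, so that $z=e^{w-S}(w/S)^{\theta-1}$. The function $\log w$ is tame, because $w\ge\log2$ for $v\le1/2$, while $w/\bar v$ is smooth and positive for $v\ge1/2$. On the second region, $z$ is tame and bounded away from one. On the first, put $r=(w_0/w)^\theta$. Then
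$$
-\log z=wr\left\{\frac{(1+r)^{1/\theta}-1}{r}+\frac{1-1/\theta}{w}\cdot\frac{\log(1+r)}{r}\right\}.
$$
The functions $r$, $1/w$ and $wr$ are tame and bounded there. So $1-z$ is $wr$ times a smooth positive function of these and $\theta$.

This proves B1. The same formulae show that, in all six cases,

$$
1-z\ge c,\qquad|\partial z/\partial\theta|\le C,\qquad|\partial C_\theta/\partial\theta|\le C\bar v\qquad\text{for }v\ge1/2. \tag{17}
$$

The last bound follows from $C_\theta(u,v)=u-\int_v^1z$.

*Dependence on $\theta$.* For fixed $u\in(0,1)$, each family has a functional of $C_\theta(u,\cdot)$ with strictly positive derivative in $\theta$.

For AMH, FGM and Gumbel, this is immediate for $C_\theta(u,u)$. The same functional works for Clayton and Joe. Indeed, $\log(2e^y-1)$ and $\log(2-e^{-y})$ are strictly concave and vanish at zero, so their ratios to $y$ have negative derivatives for $y>0$. For Frank, use $z$ at $v=0$, which equals $(1-e^{-\theta u})/(1-e^{-\theta})$. Its derivative is $-\operatorname{Cov}\{\mathbb 1(H\le u),H\}>0$, where $H$ has density proportional to $e^{-\theta y}$ on $[0,1]$.

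*Identification.* We compare tails, as Miao, Ding and Geng (2016) do for normal outcomes under other selection mechanisms. Suppose two values of $(a,\theta)$ give the same density. They have the same $u$. By (17), the difference between their functions $\log f_2$ stays bounded as $y\to\infty$. This difference is a linear combination of $1,y,y^2$ or of $1,y,\log y$, so the outcome parameters coincide. By (4) and the preceding paragraph, so do the values of $\theta$.

*Information.* Suppose that the derivative $\partial$ of $f$ in a direction $(\tilde a,\tilde\theta)$ vanishes. The atom at $Y_1=0$ gives $\tilde a_1=0$. Differentiating (4) gives $(1-z)\,\partial v=\tilde\theta\,\partial C_\theta/\partial\theta$. By (17),

$$
\partial v/\bar v=-\mathbb E\{\partial\log f_2(Y_2^*)\mid Y_2^*>y\}
$$

stays bounded as $y\to\infty$. But $\partial\log f_2(y)$ tends to $+\infty$ or to $-\infty$ unless $\tilde a_2=\tilde a_3=0$. Hence $\tilde a=0$, and then $\tilde\theta=0$.

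The full parameter $(a,\theta)$ is thus identified with nonsingular information, which implies B2. Compactness gives $\kappa_x(a,\theta)\ge c\{|a-\eta^0(x)|^2+t^2\}$ uniformly, and B6 follows with $k=1$. $\square$

**Proof of Lemma 6.** All derivatives of $\log\Phi$ grow at most polynomially, so B1 follows from (1). B2 follows from (1) and (4).

For the divergence we use the cumulant comparison that Song (2026, Lemmas A.2 and A.3) applies to linear predictors. Fix an admissible $\eta$ and $\theta\in\Theta$. Write $\kappa_x=\kappa_x(\eta(x),\theta)$ and $\bar\kappa=P\kappa_X$.

The squared Hellinger distance between the conditional laws is at most $\kappa_x$. By Cauchy–Schwarz, the moments $\mathbb E(Y_1Y_2^j\mid X=x)$, $0\le j\le3$, therefore differ by at most $C\sqrt{\kappa_x}$. The same then holds for $a_1$ and for the cumulants (3), since $\mathbb P(Y_1=1\mid X)$ is bounded away from zero and one. As $\xi''\ge c$ on compact sets,

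$$
|\eta_2-\eta_2^0+(\gamma-\gamma_0)\xi(\eta_1^0)|+|\sigma^2-\sigma_0^2+(\gamma^2-\gamma_0^2)\xi'(\eta_1^0)|+|\gamma^3-\gamma_0^3|\le C\sqrt{\kappa_x}.
$$

Put $e=|\gamma-\gamma_0|$, which does not depend on $x$. Square and integrate. The first term gives $e^2\beta^2\le C\bar\kappa$, because $\eta_2-\eta_2^0$ is additive. The third gives $e^2(\theta_0^4+e^4)\le C\bar\kappa$, because $\gamma^2+\gamma\gamma_0+\gamma_0^2\ge c(\gamma_0^2+e^2)$. The second gives $|\sigma-\sigma_0|\le C(e+\sqrt{\bar\kappa})$, and hence $|t|\le C(e+\sqrt{\bar\kappa})$.

Since $\beta$ and $\bar\kappa$ are bounded, $(\beta^2+\theta_0^4)t^2+t^6\le C\bar\kappa$. Taking the infimum over $\eta$ completes the proof. $\square$
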